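# Sharp Limits on the Compression of Photon Data for Likelihood Analysis with a King Point-spread Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood analysis of *Fermi*-LAT data is made fast by binning photons into pixels that scale with the point-spread function (PSF). We determine how far such compression can be taken for one energy band of Poisson data on the sphere, with a King PSF of index $\gamma>1$ and width $\beta\le1$ radian. The limit is set by a length $\tau<\beta$ given by
$$\sinh\tau=\sinh\beta\,\sin(\pi/2\gamma).$$

As $D$ grows, $D$ pixels of any shape lose a fraction at least of order $1/D$ of the information about a point source flux. The best $D$ sums over photons, chosen before the sky is known and combined linearly, lose $e^{-2\tau\sqrt D}$ on the worst sky. This holds up to powers of $\tau\sqrt D$ once that quantity is large, uniformly in $\beta$. Spherical harmonic moments attain the rate, and a pair of confused sources shows that no other choice improves it.

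The same length limits arbitrary nonlinear compression. For a fixed PSF and $N\to\infty$ expected photons, $(1+o(1))(\beta^{-2}+\tau^{-2})(\ln N)^3/(24\ln2)$ bits are necessary and sufficient to reproduce every log likelihood ratio to within one unit. Finally, we show by example that the power law tails of the PSF are essential: with a Gaussian PSF, the number of sums needed per PSF area grows with the contrast of the sky.

## 1 Overview

Kerr's *pointlike* package [8] bins the data once, with about five pixel widths to the 68% containment radius at low energy, and uses the counts for all later fits. We ask how small a summary could do the same job.

In Section 2, we define the information lost by a summary, review earlier work, and bound the performance of pixels (Theorem 1). In Section 3, we find the exact exponential rate for the best linear summary (Theorem 2) and give the Gaussian example. In Section 4, we allow arbitrary codes and count the bits needed to store the whole likelihood function (Theorem 3). We also bound the length of a weighted photon list that does so.

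Two derivations are left to the appendices: the harmonic spectrum of a confused pair of sources, and an anticoncentration bound for harmonic moments.

## 2 Binned Likelihood and Information Loss

### 2.1 Modeling a Band

Let $dx$ be area on the unit sphere, normalized to total 1. Fix $\gamma>1$ and $0<\beta\le1$. The PSF about a position $y$, scaled to unit peak, is $K_y(x)=K(x\cdot y)$ with
$$K(u)=\left(\frac{\cosh\beta-1}{\cosh\beta-u}\right)^{\gamma}.\tag{1}$$
This is the King function $(1+\theta^2/2\gamma\sigma^2)^{-\gamma}$ of [8], with $\theta$ the chord length and $\cosh\beta=1+\gamma\sigma^2$. For a narrow PSF, $\beta\approx\sigma\sqrt{2\gamma}$. We define
$$\kappa=\sin(\pi/2\gamma),\qquad \sinh\tau=\kappa\sinh\beta.\tag{2}$$

Until Section 4, $c$ and $C$ denote positive constants depending only on $\gamma$, and $\asymp$ denotes equality up to such constants. We have $\kappa\beta\le\tau<\beta$ and $\int K_y\,dx\le C\beta^2$.

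A *sky* is a nonzero finite positive measure $\mu$, into which we absorb the exposure. It may contain any combination of point and diffuse sources. The photons $x_i$ form a Poisson process with rate $\lambda(x)=\int K_y(x)\,d\mu(y)$, and
$$\ln\mathcal L(\mu)=\sum_i\ln\lambda(x_i)-\int\lambda\,dx.\tag{3}$$

We write $Y_{\ell m}$ for real orthonormal spherical harmonics, so that $|Y_{\ell m}|\le\sqrt{2\ell+1}$. The degree-$\ell$ component of $f$ is $f_\ell$, and $\|\cdot\|$ is the norm of $L^2(dx)$. Polynomials of degree less than $L$ form a space of dimension $L^2$.

We will often average over a uniformly random rotation $R$. By Schur orthogonality,
$$\mathbb E_R\Big(\int f(Rx)\,d\nu(x)\Big)^2=\sum_\ell\frac{\|f_\ell\|^2}{2\ell+1}\sum_m\Big(\int Y_{\ell m}\,d\nu\Big)^2.\tag{4}$$
Here either $f$ is smooth and $\nu$ is a finite signed measure, or both $f$ and the density of $\nu$ are in $L^2$.

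We call the numbers $\|f_\ell\|^2/(2\ell+1)$, each repeated $2\ell+1$ times, the *eigenvalues* of $f$. They sum to $\|f\|^2$. Let $\Pi_V$ be the projection onto a space $V$ of dimension at most $D$. Applying Eq. 4 to an orthonormal basis of $V$ gives
$$\mathbb E_R\|\Pi_V(f\circ R)\|^2\le\text{the sum of the $D$ largest eigenvalues of }f.\tag{5}$$

### 2.2 Measuring the Loss

A *linear summary* stores $\sum_ip(x_i)$ for each $p$ in a basis of a fixed space $V\subset L^2(dx)$. Pixel counts are the case in which $V$ is spanned by the indicators of a partition. Every linear summary can be accumulated as the data arrive.

Suppose we vary the flux at $y$ with the rest of the sky held fixed, as in a test statistic map. The Fisher information is $I=\int w^2\lambda\,dx$, where $w=K_y/\lambda$. The statistic $\sum_ip(x_i)$ has variance $\int p^2\lambda\,dx$, and its mean changes at the rate $\int pK_y\,dx$. The best linear combination of the stored sums therefore loses the fraction
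$$\delta(V;\mu,y)=1-\max_{0\ne p\in V}\frac{(\int pK_y\,dx)^2}{I\int p^2\lambda\,dx}=\min_{p\in V}\frac{\int(w-p)^2\lambda\,dx}{\int w^2\lambda\,dx}.\tag{6}$$

For pixels, this is exactly the fractional loss of Fisher information. It also has a meaning for pulsation searches. If $\mu$ contains a source at $y$, then $w$ is proportional to its probability weight [8], and $1-\delta$ is the relative efficiency, in the sense of [3], of the best weight in $V$. Our object of study is
$$\delta^*(D)=\inf_{\dim V\le D}\ \sup_{\mu,\,y}\ \delta(V;\mu,y).$$

With this definition we can place the problem among earlier work. Score compression [1, 7] loses no Fisher information at one fiducial model, whereas $V$ must serve every sky. Clarkson [5] studied the information lost in binning list-mode data. Sheehan, Tachella and Davies [11] replaced lidar histograms by Fourier moments and evaluated their efficiency for scenes with a few surfaces. Zhang [14] used quadrature to reduce the data for one-dimensional exponential family mixtures to polylogarithmically many weighted points.

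The last two works are closest to ours, and we claim no novelty for keeping moments in place of counts. Our contribution is the exact rate, with lower bounds over all competing summaries. We know of no earlier result of this kind for a mixture likelihood.

Several of our tools are classical. The pixel bound follows the quantization argument of Zador [13]. Averaging as in Eq. 5 is Ismagilov's method for widths [10]. Approximating a logarithm by means of a zero-free region is the theme of [2], and our bit allocation follows Kolmogorov and Tikhomirov [9].

### 2.3 Performance: Pixels

Let $J=\|\nabla K_y\|^2/\|K_y\|^2$.

**Theorem 1.** *Pixels of diameter at most $\Delta\le\beta$ have $\delta\le C\Delta^2/\beta^2$ for every sky and every $y$. Conversely, fix the PSF and let $D\to\infty$. On an isotropic sky, every partition into $D$ measurable cells has a loss, averaged over $y$, of at least $(1-o(1))J/D$.*

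*Proof.* Differentiating Eq. 1 gives $|\nabla K_y|\le CK_y/\beta$. The same inequality follows for $\lambda$, so $|\nabla\ln w|\le C/\beta$. Replacing $w$ in each pixel by its value at one point of the pixel proves the first claim.

For the second, let $\Phi(x)=K_x/\|K_x\|\in L^2$. By Eq. 6, the average loss is the mean squared distance from $\Phi(x)$ to the average of $\Phi$ over the cell containing $x$. The map $\Phi$ is continuous and injective, and $\|\Phi(x)-\Phi(x')\|^2=(1+o(1))J\theta^2/2$ at small separation $\theta$.

As $u\to0$, the points whose images lie within $\sqrt u$ of a given vector thus form a set of squared diameter at most $(1+o(1))8u/J$. By the isodiametric inequality, its normalized area is at most $(1+o(1))u/2J$. There are $D$ cell averages, so the loss is at least
$$\int_0^{2J/D}\Big[1-(1+o(1))\frac{Du}{2J}\Big]du=(1-o(1))\frac JD.\qquad\square$$

### 2.4 Summary

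Compact pixels achieve the order $1/D$, and no change of shape improves that order. For a narrow PSF with $\gamma=2$, we have $J\approx0.6/\sigma^2$, and the *pointlike* rule gives $D\approx37/\sigma^2$. The leading term $J/D$ is then 1.6%.

## 3 Optimal Linear Summaries

Once we give up pixels, the loss becomes exponentially small. The harmonics of the PSF fall as $e^{-\beta\ell}$ (Eq. 10 below), which suggests the rate $e^{-2\beta\sqrt D}$. However, the weight $w$ has $\lambda$ in its denominator, and the analytic continuation of $\lambda$ can vanish before it reaches a singularity. These zeros determine the true rate.

**Theorem 2.** *Let $s=\tau\sqrt D$. For all $0<\beta\le1$ and all $s\ge C$,*
$$c\,s^{-5}e^{-2s}\le\delta^*(D)\le C\,s^4e^{-2s}.$$
*The upper bound is attained by the harmonics of degree less than $\lfloor\sqrt D\rfloor$. The lower bound holds even if the sky is known to consist of two equal point sources on an isotropic background, with $y$ at one of them.*

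### 3.1 The King Function at Complex Angles

Along any circle on the sphere, a nonconstant $K_y$ is a positive multiple of a translate of $q_b^{-\gamma}$, where $q_b(z)=\cosh b-\cos z$. We define $\tau_b$ by $\sinh\tau_b=\kappa\sinh b$, so that $\tau_\beta=\tau$.

**Lemma 1.** *There is $c_0>0$, depending only on $\gamma$, such that for all $b>0$ and real $\varphi,\alpha$:*

(a) *If $0\le t\le\tau_b$, then $\operatorname{Re}\,q_b(\varphi+it)^{-\gamma}\ge(1-t/\tau_b)\,|q_b(\varphi+it)|^{-\gamma}$. The real part vanishes exactly when $t=\tau_b$ and $\cos\varphi=\cosh\tau_b/\cosh b$.*

(b) *If $0\le t\le\min((1+c_0)\tau_b,2)$, then $t<b$ and $|q_b(\varphi+it)|\asymp q_b(\varphi)$.*

(c) *$q_b(\varphi+\alpha)\le(1+|\alpha|/b)^2q_b(\varphi)$.*

*Proof.* Direct expansion gives
$$|q_b(\varphi+it)|^2=q_{b+t}(\varphi)\,q_{b-t}(\varphi)=\sinh^2b\,\sin^2\varphi+(\cosh b\cos\varphi-\cosh t)^2.\tag{7}$$
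For $0<t<b$, the real part of $q_b(\varphi+it)$ is positive and its imaginary part is $\sin\varphi\sinh t$. Hence
$$|\arg q_b(\varphi+it)|\le\arcsin(\sinh t/\sinh b),$$
with equality exactly when $\cosh b\cos\varphi=\cosh t$. The right side is convex in $t$, vanishes at 0, and equals $\pi/2\gamma$ at $\tau_b$. Part (a) follows from $\cos(\pi t/2\tau_b)\ge1-t/\tau_b$.

The ratio $\min(\tau_b,2)/b$ is continuous and less than 1, with limits $\kappa$ at zero and 0 at infinity. For small $c_0$, the $t$ in (b) therefore satisfy $t\le(1-c)b$. Since also $t\le2$, we have $\sinh\frac{b\pm t}2\asymp\sinh\frac b2$. Now (b) follows from Eq. 7 and
$$q_b(\varphi)=2\sinh^2(b/2)+2\sin^2(\varphi/2).$$
The same formula shows that $\sqrt{q_b/2}$ is at least $b/2$ and has Lipschitz constant $1/2$, which proves (c). $\square$

### 3.2 Achieving the Rate: Harmonic Moments

The rate $\lambda$ may vary over many decades, so we need an approximation with small relative error at every point.

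**Lemma 2.** *Let $L$ be an integer with $s=\tau L\ge2$. For every sky and every $y$, there are polynomials $p$ and $\tilde p$ of degree less than $L$ such that, everywhere on the sphere,*
$$|w-p|\le Cs^2e^{-s}\,w,\qquad|\ln\lambda-\tilde p|\le Cs^2e^{-s}.$$

*Proof.* Fix $x$, and let $R_\alpha$ be the rotation by $\alpha$ about some axis. Then $y\cdot R_\alpha x=u_0+u_1\cos(\alpha-\alpha_0)$, with $0\le u_1\le1$ and $u_0+u_1\le1$. Thus $K_y(R_\alpha x)$ is either constant or a positive multiple of $q_b(\alpha-\alpha_0)^{-\gamma}$, where
$$\cosh b=(\cosh\beta-u_0)/u_1\ge\cosh\beta.$$
By Lemma 1(a), $\lambda(R_\alpha x)$ is analytic with positive real part for $|\operatorname{Im}\alpha|<\tau$.

Put $t=\tau(1-1/s)$ and $\omega=(1+|\alpha|/\tau)^{2\gamma}$. For real $\alpha$, Lemma 1 gives
$$|K_y(R_{\alpha+it}x)|\le C\omega K_y(x),\qquad\operatorname{Re}K_y(R_{\alpha+it}x)\ge\frac{c}{s\omega}K_y(x).\tag{8}$$
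Integrating over $\mu$ gives the same bounds for $\lambda$. Consequently,
$$|w(R_{\alpha+it}x)|\le Cs\omega^2w(x),\qquad|\ln\lambda(R_{\alpha+it}x)-\ln\lambda(x)|\le Cs\omega^2.\tag{9}$$

Let $f$ be either $w$ or $\ln\lambda$, and let $W(\alpha)$ be the average of $f(R_\alpha x)$ over the rotation axis. This average multiplies degree $\ell$ by the normalized character $(2\ell+1)^{-1}\sum_{|m|\le\ell}e^{im\alpha}$. For $m\ge1$, the Fourier coefficients of $W$ are therefore
$$\hat W(m)=\sum_{\ell\ge m}\frac{f_\ell(x)}{2\ell+1}=\frac{e^{-mt}}{2\pi}\int_{-\pi}^{\pi}\big[W(\alpha+it)-f(x)\big]e^{im\alpha}\,d\alpha,$$
where the second equality is a shift of contour.

Fix a smooth $\psi$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Our polynomial is $\sum_\ell[1-\psi(\tau(\ell-L))]f_\ell$. Define
$$G(u)=(2u+1)\,\psi(\tau(u-L)),\qquad H(u)=G(u)-G(u-1).$$
Since $G(0)=0$, the error at $x$ is $\sum_{m\ge1}H(m)\hat W(m)$.

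The function $H(u)e^{-tu}$ vanishes for $u\le L-1/\tau$, and its $j$th derivative is bounded by $C_js\tau^je^{-tu}$. We have $t\ge\tau/2$ and $tL=s-1$. Summing directly, and also by parts $j$ times, yields
$$\Big|\sum_{m\ge1}H(m)e^{-mt}e^{im\alpha}\Big|\le C_j\,s\,e^{-s}\,\tau^{-1}(1+|\alpha|/\tau)^{-j},\qquad|\alpha|\le\pi.$$
We take $j>4\gamma+1$ and integrate against Eq. 9. $\square$

The upper bound of Theorem 2 follows from Eq. 6 with $L=\lfloor\sqrt D\rfloor$.

### 3.3 Bounding the Rate: Two Confused Sources

Lemma 1(a) tells us how to make $\lambda$ vanish at imaginary angle $\tau$. We need two sources whose continued PSFs have arguments $+\pi/2$ and $-\pi/2$ at the same point. We place them at $y_\pm$ on the equator, with longitudes $\pm\varphi_0$, where
$$\cos\varphi_0=\cosh\tau/\cosh\beta,\qquad\text{equivalently}\qquad\sin\varphi_0=\tanh\beta\,\cos(\pi/2\gamma).$$
Let $h=K_{y_+}+K_{y_-}$. With an isotropic background of rate $\eta$, the total rate is $h+\eta$. We define
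$$f^\eta=\frac h{h+\eta},\qquad g^\eta=\ln\frac{h+2\eta}{h+\eta}.$$
The first is the sum $w_++w_-$ of the two probability weights. The second is the log ratio of the rates of two skies.

A zero at distance $\tau$ only implies that infinitely many harmonics are large. We need every degree in a long range to be large, uniformly in $\beta$. This is proved in Appendix A.

**Lemma 3.** *There are $\eta_0$ and $C_1$, depending only on $\gamma$, such that for $0<\eta\le\eta_0$ and $C_1\ln(1/\eta)\le\tau\ell\le1/\eta$,*
$$\min\big(\|f^\eta_\ell\|^2,\|g^\eta_\ell\|^2\big)\ge c\,\eta^4\beta^3e^{-2\tau\ell}.$$

*Proof of the lower bound in Theorem 2.* With $s=\tau\sqrt D$, put
$$\eta=\frac1{2s},\qquad\ell_0=\Big\lceil\frac{C_1\ln2s}\tau\Big\rceil,\qquad L=\Big\lceil\frac{s+1}\tau\Big\rceil.$$
For large $s$, Lemma 3 applies to all $\ell_0\le\ell<L$. These degrees supply $L^2-\ell_0^2\ge D+s/\tau^2$ eigenvalues of $f^\eta$, each at least $cs^{-5}\beta^4e^{-2s}$. By Eq. 5, for any $V$ there is a rotation $R$ with
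$$\min_{p\in V}\|f^\eta\circ R-p\|^2\ge cs^{-4}\beta^2e^{-2s}.$$
One of $w_\pm\circ R$ then has squared distance from $V$ at least a quarter of this. For the rotated sky, $\lambda\ge\eta$ and $I\le\int K_y\,dx\le C\beta^2$. Eq. 6 gives $\delta\ge cs^{-5}e^{-2s}$. $\square$

### 3.4 Effect of the PSF Tails

Theorem 2 places no limit on the brightness of any source. At fixed $\sigma$, its small-angle length $\tau\approx\sigma\sqrt{2\gamma}\sin(\pi/2\gamma)$ shrinks for large $\gamma$, as the King function approaches a Gaussian. In the Gaussian case, a summary that scales with the PSF alone can indeed fail.

**Example.** *Replace Eq. 1 by $K(u)=e^{(u-1)/\sigma^2}$, and let $1\le a\le1/\sigma$. Consider skies made of an isotropic background of rate 1 and four sources with peak rates at most $e^{a^2/2}$. If $\delta(V;\mu,y)\le1/2$ for all such skies and all $y$, then $\dim V\ge ca^2/\sigma^2$, with $c$ an absolute constant.*

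*Proof.* Let $y$ be the north pole, $r=a\sigma$, and $\rho=\sigma^2/\sin r\asymp\sigma/a$. Put sources of peak rate $e^{(1-\cos r)/\sigma^2}$ at $(\pm\sin r,0,\cos r)$ and $(0,\pm\sin r,\cos r)$. In Cartesian coordinates $x=(x_1,x_2,x_3)$,
$$\lambda=1+2K_y^{\cos r}\big[\cosh(x_1/\rho)+\cosh(x_2/\rho)\big].$$
At polar angle $\theta$, it follows that $K_y^2/\lambda\le e^{-c\theta/\rho}$. (In the southern hemisphere we use $K_y\le e^{-1/\rho}$.) Also $K_y^2/\lambda\ge c$ for $\theta\le\rho$. Thus $I\ge c\rho^2$, and for a large constant $M$, the region $\theta>M\rho$ contributes at most $I/8$ to $I$.

Let $F$ be $K_y$ restricted to $\theta\le M\rho$. Since $\lambda\ge1$, the Cauchy–Schwarz inequality in Eq. 6 gives
$$1-\delta\le2\|\Pi_VF\|^2/I+1/4.$$
By the addition theorem, each eigenvalue of $F$ is at most $(\int F\,dx)^2\le C\rho^4$. By Eq. 5, some rotation of the configuration has $1-\delta\le C\rho^2\dim V+1/4$. $\square$

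### 3.5 Summary

With a King PSF, a worst-case loss $\delta\to0$ requires $(1+o(1))\ln^2(1/\delta)/4\tau^2$ sums, uniformly in $\beta$. Since $\tau\asymp\sigma$, the scaling $D\propto\sigma^{-2}$ adopted in [8] remains correct for optimal summaries. Source confusion multiplies the count suggested by the PSF spectrum by $(\beta/\tau)^2$. For a narrow PSF, this factor is 2 at $\gamma=2$ and 4 at $\gamma=3$.

At the budget of §2.4, $e^{-2s}\approx3\times10^{-8}$. This figure is only indicative, since it omits the prefactors in Theorem 2.

Eq. 8 is preserved under positive combinations. The upper bound therefore also holds for the sums of King functions used in practice, with the smallest $\tau$ among the components. We have proved optimality only for a single King function, and we have not treated binning in energy.

## 4 Storing the Full Likelihood

We now allow any compression at all, including one that fits the sky first, and ask that it preserve every likelihood ratio. The PSF is fixed. Let $N$ be the expected number of photons, and let the tolerance satisfy $N^{-A}\le\varepsilon\le1$ for a fixed $A$. From here on, except in Appendix A, constants may depend on $\beta$, $\gamma$ and $A$.

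A *code* maps the photon list to one of $2^B$ messages. From the message, a decoder estimates $\ln\mathcal L(\mu)-\ln\mathcal L(\mu')$ for every pair of skies, however well or badly they fit. The code *succeeds* if all of these estimates are within $\varepsilon$. Let $B^*$ be the least $B$ for which some code succeeds with probability at least $1/2$ under every true sky with $\int\lambda\,dx=N$. We write
$$\Lambda=\ln N,\qquad\Lambda_1=\ln\sqrt N,\qquad\Lambda_2=\ln(\sqrt N/\varepsilon).$$

**Theorem 3.** *As $N\to\infty$,*
$$B^*\ln2=\frac{\Lambda_1^3}{3\beta^2}+\frac{\Lambda_2^3}{3\tau^2}+O(\Lambda^2\ln\Lambda).$$
*The bound is attained by a code whose success probability tends to 1.*

### 4.1 The Harmonic Content of the Likelihood

Convolution with the normalized PSF multiplies degree $\ell$ by a number $k_\ell$. By Rodrigues' formula,
$$k_\ell=\frac{\Gamma(\gamma+\ell)}{\Gamma(\gamma)\,\ell!\int_{-1}^1K\,du}\int_{-1}^1K(u)\Big[\frac{1-u^2}{2(\cosh\beta-u)}\Big]^\ell du=e^{-\beta\ell+O(\ln(\ell+2))}.\tag{10}$$
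The last step holds because the bracket has maximum $e^{-\beta}$, attained at $u=e^{-\beta}$.

The logarithm of the rate has a slower decay. Lemma 2 with $L=\ell$ shows that, for every sky,
$$\|(\ln\lambda)_\ell\|\le C\ell^2e^{-\tau\ell},\qquad\ell\ge1.\tag{11}$$
The degrees with $\tau\ell<2$ are covered by the bound $\max\lambda/\min\lambda\le1/K(-1)$.

Conversely, for each $\ell\ge0$ some log ratio $g$ of two rates has $\|g_\ell\|\ge c(\ell+1)^{-2}e^{-\tau\ell}$. For large $\ell$, this is Lemma 3 with $\eta=1/\tau\ell$. For each of the finitely many others, we compare the skies of density $1+tY_{\ell0}$ and 1 for small $t$, using $k_\ell>0$.

Rotations of a log ratio are again log ratios. By Eq. 4, if a signed measure $\nu$ has $|\int g\,d\nu|\le2\varepsilon$ for all log ratios $g$, then
$$\Big|\int Y_{\ell m}\,d\nu\Big|\le C(\ell+1)^3\,\varepsilon\,e^{\tau\ell}\quad\text{for all }\ell,m.\tag{12}$$

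Finally, let $S_{\ell m}=\sum_iY_{\ell m}(x_i)$. Every true sky has $cN\le\lambda\le CN$, so $\operatorname{Var}S_{\ell m}\le CN$. By Chebyshev's inequality, the event
$$\mathcal G:\quad|S_{\ell m}-\mathbb ES_{\ell m}|\le\Lambda(\ell+1)^2\sqrt N\quad\text{for all }\ell,m$$
has probability $1-O(\Lambda^{-2})$. On $\mathcal G$, Eq. 10 gives
$$|S_{\ell m}|\le[\Lambda(\ell+1)]^C\big(\sqrt N+Ne^{-\beta\ell}\big).\tag{13}$$

### 4.2 Constructing a Code

Take $L=\lceil(\Lambda_2+C_2\ln\Lambda)/\tau\rceil$ with $C_2$ large. On $\mathcal G$, we store the photon count $S_{00}$ exactly, using $O(\Lambda)$ bits. For $1\le\ell<L$, we round $S_{\ell m}$ to a multiple of $\varepsilon e^{\tau\ell}\Lambda^{-5}$. The decoder expands $\ln\lambda$ in harmonics and evaluates Eq. 3 from the stored values.

By Eq. 11, the rounding error is $O(\varepsilon/\Lambda)$. For $\ell\ge L$ we have $Ne^{-\beta\ell}\le\sqrt N$, so Eqs. 11 and 13 bound the omitted terms by $\varepsilon/4$. The code thus succeeds on $\mathcal G$.

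By Eq. 13, the logarithm of the number of values available to the rounded $S_{\ell m}$ is at most
$$(\Lambda_1-\beta\ell)_++(\Lambda_2-\tau\ell)_++O(\ln\Lambda).$$
The upper bound of Theorem 3 follows from
$$\sum_{\ell\ge1}(2\ell+1)(\Lambda_2-\tau\ell)_+=\frac{\Lambda_2^3}{3\tau^2}+O(\Lambda^2)\tag{14}$$
and the same formula for $\Lambda_1$ and $\beta$.

### 4.3 Bounding Every Code

Let $S$ be the vector of $S_{\ell m}$ with $1\le\ell\le\Lambda_2/\tau$. If a code succeeds on two photon lists with the same message, Eq. 12 applies to the difference of their counting measures. On success, $S$ therefore lies in one of $2^B$ fixed boxes with half-widths $r_\ell=\Lambda^4\varepsilon e^{\tau\ell}\le\Lambda^4\sqrt N$.

We draw the true sky at random, with density proportional to
$$1+\sum_{1\le\ell\le\Lambda_1/\beta}\ \sum_m\xi_{\ell m}Y_{\ell m},$$
where the $\xi_{\ell m}$ are independent and uniform on $[-\Lambda^{-3},\Lambda^{-3}]$. The density is positive for large $N$. Given the sky, $\mathbb ES_{\ell m}=Nk_\ell\xi_{\ell m}$ for these degrees, all of which appear in $S$.

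Fix a box $U$. For $\mathcal G$ and $S\in U$ to occur together, each of these means must lie within $2\Lambda^4\sqrt N$ of the corresponding coordinate of the center of $U$. By Eq. 10, the probability of drawing such a sky is at most
$$\prod_{1\le\ell\le\Lambda_1/\beta}\big(\Lambda^Ce^{\beta\ell-\Lambda_1}\big)^{2\ell+1}=\exp\Big[-\frac{\Lambda_1^3}{3\beta^2}+O(\Lambda^2\ln\Lambda)\Big].$$
For each fixed sky, Appendix B shows that
$$\Pr(S\in U)\le\exp\Big[-\frac{\Lambda_2^3}{3\tau^2}+O(\Lambda^2\ln\Lambda)\Big].\tag{15}$$
The product of these two bounds controls $\Pr(\mathcal G,\,S\in U)$. The sum of this probability over the $2^B$ boxes is at least $1/2-o(1)$, which proves the lower bound. $\square$

### 4.4 Weighted Photon Lists

The *pointlike* likelihood takes a list of positions and counts as input. Harmonic moments can be put in the same form if the counts are allowed to be real.

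**Corollary.** *Let $n_*=\tau^{-2}\ln^2(N/\varepsilon)$. With probability tending to 1, some $(1+o(1))n_*$ or fewer of the photons, given positive weights, reproduce every log likelihood ratio to within $\varepsilon$. With the same probability, every list that does so has at least $(1/4-o(1))n_*$ entries, even if its positions and real weights are arbitrary.*

*Proof.* We work on $\mathcal G$. By Carathéodory's theorem, at most $L^2$ photons with positive weights reproduce all moments of degree less than $L$, including the total count. By Lemma 2, the error in any ratio is at most $CNL^2e^{-\tau L}$. This is below $\varepsilon$ for some $L=(1+o(1))\sqrt{n_*}$.

For the converse we use the vanishing-polynomial argument of cubature theory [12]. Let $L=\lfloor(\ln(N/\varepsilon)-C_3\ln\Lambda)/2\tau\rfloor$, and let $p$ have degree less than $L$ and norm 1. Expanding $p^2$ in harmonics gives $\sum_ip(x_i)^2\ge cN-\Lambda^C\sqrt N$ on $\mathcal G$. By Eq. 12, the weighted sum of $p^2$ differs from this sum by at most $\Lambda^C\varepsilon e^{2\tau L}$, which is $o(N)$ for large $C_3$. Hence no such $p$ vanishes on the whole list, and the list has at least $L^2$ entries. $\square$

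### 4.5 Summary

The cost of storing the likelihood has two parts. The term in $\beta$ records the resolvable structure of the true sky. The term in $\tau$ records the photon noise to which some likelihood ratio is sensitive, and it is always the larger. For weighted lists, a factor of four between our bounds remains open.

## Appendix A: The Harmonic Spectrum of a Confused Pair

We prove Lemma 3, with constants depending only on $\gamma$. We use Mercator coordinates,
$$x=(\operatorname{sech}v\cos\varphi,\ \operatorname{sech}v\sin\varphi,\ \tanh v),\qquad dx=\operatorname{sech}^2v\,dv\,d\varphi/4\pi.$$
On each parallel, $h(\varphi,v)$ is a positive multiple of
$$q_b(\varphi-\varphi_0)^{-\gamma}+q_b(\varphi+\varphi_0)^{-\gamma},\qquad\cosh b=\cosh\beta\cosh v.$$

### A.1 Locating the Zeros

We claim that, after decreasing $c_0$, the following hold for a small constant $c_1\le1$, all $|v|\le c_1\beta$, and all small $\eta$.

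1. In the strip $0\le\operatorname{Im}\varphi\le(1+c_0)\tau$, the function $h+\eta$ has exactly one zero modulo $2\pi$. It lies at $\varphi=it_v$, with $t_v$ real and $|t_v-\tau|\le C(\beta\eta+|v|)$.
2. At that zero, $-\partial_th(it,v)\asymp1/\beta$.
3. On the upper edge of the strip, $|h+\eta|\ge\eta$.

First take $v=\eta=0$ and $0\le\operatorname{Im}\varphi\le\tau$. By Lemma 1(a), both terms of $h$ have nonnegative real part. A zero requires $\operatorname{Im}\varphi=\tau$, with $\operatorname{Re}\varphi$ in both $\{0,2\varphi_0\}$ and $\{0,-2\varphi_0\}$ modulo $2\pi$. As $0<\varphi_0<\pi/2$, the only candidate is $i\tau$.

On the imaginary axis the two terms are conjugate. Thus $h(it,0)$ is a positive multiple of $\cos\gamma\vartheta(t)$, where
$$\tan\vartheta(t)=\frac{\sin\varphi_0\sinh t}{\cosh\beta-\cos\varphi_0\cosh t}.$$
Here $\vartheta(\tau)=\pi/2\gamma$ and $\vartheta'>0$, so $i\tau$ is a simple zero with $\partial_th<0$.

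Next consider the part of the full strip with $M\beta\le|\operatorname{Re}\varphi|\le\pi$. Each of $\operatorname{Re}\varphi\pm\varphi_0$ is at a distance $\varphi'\ge(M-2)\beta$ from $2\pi\mathbb Z$. By Lemma 1(b), $|\sin\arg q_b|\le C\beta/\varphi'$ for both terms. For a large constant $M$, this gives $\operatorname{Re}h\ge0$, and hence $|h+\eta|\ge\eta$.

In the remaining part we put $\varphi=\beta\zeta$ and $v=\beta z$. The function $h$ extends continuously to $\beta=0$, holomorphically in $\zeta$ for $|\operatorname{Im}\zeta|<1$. Its limit is
$$\sum_\pm\big[1+z^2+(\zeta\pm\cos(\pi/2\gamma))^2\big]^{-\gamma},$$
and $\tau/\beta\to\kappa$. The argument for a unique simple zero applies to this limit too, with Eq. 7 replaced by $|1+(u+it)^2|^2=4u^2+(1-u^2-t^2)^2$.

At $z=0$, the quotient $h/(\zeta-i\tau/\beta)$ is therefore continuous and nonzero on the compact set
$$0\le\beta\le1,\qquad|\operatorname{Re}\zeta|\le\min(M,\pi/\beta),\qquad0\le\operatorname{Im}\zeta\le\tau/\beta.$$
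For small $c_0$, it follows that $|h|\ge c|\zeta-i\tau/\beta|$ up to the height $(1+c_0)\tau/\beta$.

Restoring $z$ and $\eta$ changes the function by $O(\eta+|z|)$, uniformly in $\beta$. All zeros then lie within $O(\eta+|z|)$ of $i\tau/\beta$, and by Rouché's theorem there is exactly one. The symmetry $h(-\bar\varphi,v)=\overline{h(\varphi,v)}$ puts it on the imaginary axis. Cauchy's estimate for the derivative gives claim 2. On the upper edge, $|h+\eta|\ge c\ge\eta$, which completes claim 3.

### A.2 The Fourier Coefficients Along a Parallel

Define
$$T(v)=\begin{cases}(1+c_0)\tau,&|v|\le c_1\beta,\\ \min(\tau_b,2),&|v|>c_1\beta.\end{cases}$$
In the second case, Lemma 1(a) gives $|h+\eta|\ge\eta$ throughout $0\le\operatorname{Im}\varphi\le T(v)$. Moreover,
$$\sinh(\tau_b-\tau)\sinh(\tau_b+\tau)=\kappa^2\cosh^2\beta\,\sinh^2v\ge\kappa^2v^2.$$
If $|v|>c_1\beta$ and $\tau_b\le2$, this implies $\tau_b-\tau\ge c|v|$. In all cases, then,
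$$T(v)\ge\tau+c\beta+c\min(|v|,1).\tag{16}$$

For $m\ge1$, we shift the contour to height $T(v)$ and collect the residue:
$$-\frac1{2\pi}\int_{-\pi}^\pi f^\eta e^{im\varphi}\,d\varphi=\frac{\eta\,e^{-mt_v}}{-\partial_th(it_v,v)}\,\mathbf 1_{|v|\le c_1\beta}+E(v).\tag{17}$$
By Lemma 1(b), $|E(v)|\le C\eta^{-1}e^{-mT(v)}\bar h(v)$, where $\bar h(v)$ is the mean of $h$ on the real parallel. The residue term is nonnegative on every parallel, so it will not cancel when we integrate over $v$.

### A.3 Integrating Across the Parallels

Suppose $C_1\ln(1/\eta)\le\tau\ell\le2/\eta$. We use the normalized complex harmonics $Y(v)e^{im\varphi}$ of degree $\ell$ with
$$m=\ell-2j,\qquad0\le j\le\frac1{24\beta^2\ell}.$$
These satisfy $\tau(\ell-m)\le1$ and $m\ge\ell/2$. Each $Y$ is even, and we choose its sign so that $Y(0)>0$. Legendre's equation reads
$$Y''+QY=0,\qquad Q=\ell(\ell+1)\operatorname{sech}^2v-m^2.$$

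On $v\ge0$, the quantity $Y'^2+QY^2$ decreases, so $Y'^2\le Q(0)Y(0)^2$ while $Q\ge0$. Where $Q<0$, the product $YY'$ increases to its limit 0, so $(Y'^2)'=-2QYY'\le0$. The bound on $Y'$ thus holds everywhere.

For $j\ge1$, we have $Q(0)\le5j\ell\le1/4\beta^2$, and so $|Y(v)-Y(0)|\le Y(0)|v|/2\beta$. For $j=0$, we have $Y=Y(0)\operatorname{sech}^\ell v$ and $\ell\eta^2\beta^2\le C\eta$. In both cases, for small $\eta$,
$$Y\ge0\ \text{ on }|v|\le\beta,\qquad Y\ge\tfrac12Y(0)\ \text{ on }|v|\le\eta\beta,\qquad|Y|\le Y(0)(1+|v|/\beta).$$

We multiply Eq. 17 by $\frac12Y\operatorname{sech}^2v$ and integrate. In the residue term we keep only $|v|\le\eta\beta$, where $mt_v\le\tau\ell+C$. This term contributes at least $c\eta^2\beta^2e^{-\tau\ell}Y(0)$.

For the remainder, we use Eq. 16 and $\ell\beta\ge1$, which gives
$$(1+|v|/\beta)\,e^{-c\ell\min(|v|,1)}\le C(1+|v|).$$
Also $\int(1+|v|)h\,dx\le C\beta^2$, since $h\le C\beta^{2\gamma}$ for $|v|\ge1$. The remainder therefore contributes at most $C\eta^{-1}\beta^2e^{-(1+c)\tau\ell}Y(0)$ in absolute value. For large $C_1$, we obtain
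$$-\int f^\eta\,Ye^{im\varphi}\,dx\ge c\,\eta^2\beta^2e^{-\tau\ell}\,Y(0).\tag{18}$$

Since $g^\eta=\int_\eta^{2\eta}(1-f^u)\,du/u$, the same lower bound holds for $\int g^\eta Ye^{im\varphi}dx$ when $\tau\ell\le1/\eta$.

It remains to sum over $m$. Let $a_j=4^{-j}\binom{2j}j\ge c/\sqrt{j+1}$. We compare the addition theorem on the equator [4] with the expansion $P_\ell(\cos\varphi)=\sum_ja_ja_{\ell-j}e^{i(\ell-2j)\varphi}$, and find
$$Y(0)^2=(2\ell+1)\,a_ja_{\ell-j}\ge c\sqrt{\ell/(j+1)}.$$
The sum of $Y(0)^2$ over the chosen $j$ is at least $c/\beta$. Squaring Eq. 18 and summing proves Lemma 3. $\square$

## Appendix B: The Probability of a Small Box

We prove Eq. 15. First, let $p$ be a nonzero polynomial of degree at most $L$ and mean zero. We claim that
$$\int(1-\cos p)\,dx\ge cL^{-4}\min(1,\|p\|^2).\tag{19}$$

Let $M=\max|\nabla p|\ge\|\nabla p\|\ge\|p\|$. Choose coordinates in which the maximum is attained on the equator, with the gradient pointing east. Then $\partial_\varphi p$ has degree at most $L$ and maximum modulus $M$. By Bernstein's inequality on great circles, $M/2\le\partial_\varphi p\le M$ within distance $1/2L$ of that point.

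This neighborhood contains a coordinate square of side $1/2L$. Along each parallel of the square, $p$ sweeps an interval of length at least $M/4L$. The integral of $1-\cos$ over an interval of length $u$ is at least $c\min(u,u^3)$. Each parallel therefore contributes at least $cL^{-1}\min(1,M^2/L^2)$, and integrating over latitude gives Eq. 19.

The vector $S$ has dimension $d=O(\Lambda^2)$. For $u\in\mathbb R^d$, put $p=\sum u_{\ell m}Y_{\ell m}$. Since the photons are Poisson and $\lambda\ge cN$,
$$|\mathbb Ee^{iu\cdot S}|=\exp\Big[-\int(1-\cos p)\lambda\,dx\Big]\le\exp\big[-cN\Lambda^{-4}\min(1,|u|^2)\big].$$

Esseen's inequality [6] states that a box $U$ with half-widths $r_1,\dots,r_d$ satisfies
$$\Pr(S\in U)\le C^d\prod_jr_j\int_{|u_j|\le1/r_j}|\mathbb Ee^{iu\cdot S}|\,du.$$
It follows by majorizing the indicator of $U$ with a product of Fejér kernels. With the half-widths of §4.3, we obtain
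$$\Pr(S\in U)\le\prod_{1\le\ell\le\Lambda_2/\tau}\big(\Lambda^Ce^{\tau\ell-\Lambda_2}\big)^{2\ell+1}+C^de^{-cN\Lambda^{-4}}.$$
The second term is negligible, and Eq. 14 turns the first into Eq. 15. $\square$
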